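# On the Number of Continuous Witnesses for Weak Solutions of Multivalued Vector Quasiequilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weak solution of a multivalued vector quasiequilibrium problem may use a different element of a multifunction $G$, a *witness*, against each competing point. A middle solution uses one witness against all of them. We determine how many witnesses are needed, up to an arbitrarily small tolerance, if they must vary continuously along a family of weak solutions of covering dimension $p$. Suppose that the constraint sets are compact convex subsets of $R^n$, the data are semicontinuous and quasiconvex in the competing point, and $G$ is arcwise connected over the family. Then $n+p+1$ continuous witnesses suffice. For convex problems that vanish on the diagonal and have compact-valued $G$, $n+p$ suffice. For single-valued concave–convex data, each bound can be replaced by its minimum with the number of facets of the ordering cone. All these bounds are attained, for every cone and every paracompact parameter space of dimension $p$. The main tool is a Helly theorem with parameters.

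**Key Words.** Quasiequilibrium problems, weak and middle solutions, continuous selections, Helly's theorem, covering dimension, variational inequalities.

## 1. Introduction

Stability theory for quasiequilibrium problems studies how solutions move with a parameter; see Refs. 1–4. In Ref. 1, Anh and Khanh distinguish weak, middle and strong solutions by the quantifiers placed on an auxiliary variable, which we call a witness. They compare the solution sets under two hypotheses: arcwise connectedness, and avoidance of the boundary of the negative ordering cone. The second hypothesis always fails for variational inequalities, whose data vanish on the diagonal. In general, a weak solution need not be a middle solution.

We ask how far apart the two notions are, and whether the answer is stable. *How many witnesses, each depending continuously on the parameter, does a family of weak solutions need?* A single witness corresponds to a middle solution with a stable witness.

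Let $n$ be the dimension of the decision space, $p$ that of the family, and $q\le\infty$ the number of facets of the ordering cone. The table gives the exact worst-case answer for small positive tolerance. The assumptions, and the two ways $\alpha_1,\alpha_2$ of reading a multivalued inequality, are defined below.

| Data | General problems | Equilibrium type (E) |
|---|---|---|
| (A1) and (A2) | $n+p+1$ | $n+p$ |
| concave–convex, $\alpha_1$ | $\min\{q,n+p+1\}$ | $\min\{q,n+p\}$ |
| concave–convex, $\alpha_2$, $q=1$ | $1$ | $1$ |
| concave–convex, $\alpha_2$, $q\ge2$ | $n+p+1$ | $n+p$ |

Without parameters, the bound $n+1$ is Helly's theorem, and it appears in robust optimization as a bound on the number of policies (Refs. 5 and 6). The saving of one point for connected sets goes back to Fenchel (Ref. 7; see Ref. 8 for a colorful version). With only one competing point, the bound $p+1$ is essentially Ostrand's covering theorem (Ref. 9). Combining the theorems of Helly and Ostrand gives $(n+1)(p+1)$. This product is optimal if one knows only the Helly number (Example 4.1). We show that convexity turns the product into a sum.

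The closest parametric results we know are a continuous Choquet theorem (Ref. 10) and a one-parameter Steinitz theorem with $4n$ continuous points (Ref. 11). Our topological step is closest to Ref. 12, which treats reconfiguration and homological connectedness in the colorful Helly theorem. To our knowledge, the number of continuous witnesses has not been studied before.

After fixing the setting, we prove the Helly theorem with parameters in Section 2. Section 3 contains the upper bounds. Section 4 shows that they are attained and examines the assumptions.

Let $X=R^n$ with $n\ge1$, let $Y=R^d$, and let $\Lambda$ and $V$ be Hausdorff spaces. Let $C\ne Y$ be a closed convex cone and fix $e\in\operatorname{int}C$. Let $q$ be the least number of closed half-spaces whose intersection is $C$, with $q=\infty$ if $C$ is not polyhedral. We are given multifunctions $K(x,\lambda)\subseteq X$ with closed values, $G(x,\lambda)\subseteq V$, and $F(x,\lambda,v,y)\subseteq Y$ with nonempty compact values. Only the values of $F$ with $v\in G(x,\lambda)$ and $y\in K(x,\lambda)$ matter. We merge the three parameters of Ref. 1 and allow the witnesses their own space $V$.

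As in Ref. 1, $\alpha_1(A,B)$ means $A\cap B\neq\emptyset$ and $\alpha_2(A,B)$ means $A\subseteq B$. Fix $\alpha\in\{\alpha_1,\alpha_2\}$. A point $x\in K(x,\lambda)$ is a *weak solution* if
$$\forall y\in K(x,\lambda),\ \exists v\in G(x,\lambda),\qquad \alpha\big(F(x,\lambda,v,y),\,Y\setminus-\operatorname{int}C\big).\tag{1}$$
It is a *middle solution* if one $v$ serves for all $y$.

The Gerstewitz function $\xi(u)=\min\{t:u\in te-C\}$ is continuous, sublinear and $C$-monotone. It satisfies $\xi(u+te)=\xi(u)+t$, and $\xi(u)<0$ exactly on $-\operatorname{int}C$. Put
$$f=\max\xi(F)\ \text{ if }\alpha=\alpha_1,\qquad f=\min\xi(F)\ \text{ if }\alpha=\alpha_2 .$$
The relation in (1) is then $f(x,\lambda,v,y)\ge0$.

Throughout, $Z$ is a nonempty paracompact Hausdorff space and $\dim$ is covering dimension. A *family of weak solutions* is a continuous map $z\mapsto(x(z),\lambda(z))$ on $Z$ such that $x(z)$ is a weak solution for $\lambda(z)$. Examples are a continuous branch of solutions and, for metrizable $\Lambda$, the whole graph of the solution multifunction. We write $K(z)$, $G(z)$, $F(z,v,y)$ and $f(z,v,y)$ for the data along the family. The family is *strict* if $f\geq 0$ can be replaced by $f>0$ in (1) for every $z$.

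**Definition 1.1.** An *$\varepsilon$-certificate of length $k$* consists of continuous selections $v_1,\dots,v_k$ of $G$ on $Z$ such that
$$\max_{j\le k}f(z,v_j(z),y)>-\varepsilon\qquad\text{for all }z\in Z,\ y\in K(z).$$

**Definition 1.2.** $G$ is *arcwise connected over $Z$* if it has a continuous selection $v_0$ with the following property. For each $z_0\in Z$ and $v\in G(z_0)$, there is a continuous $\pi:Z\times[0,1]\to V$ such that $\pi(z,t)\in G(z)$, $\pi(z,0)=v_0(z)$ and $\pi(z_0,1)=v$.

This holds if $G(z)=\Phi(z,\Gamma)$ with $\Phi$ continuous and $\Gamma$ arcwise connected. It also holds if $V$ is a Banach space and $G$ is lower semicontinuous (lsc) with nonempty closed convex values. In that case Michael's theorem (Ref. 13) provides a continuous selection through each point of the graph.

We use the following assumptions.

**(A1)** $K$ is upper semicontinuous (usc) on $Z$ with compact convex values. The function $f$ is lsc on $\{(z,v,y):v\in G(z),\,y\in K(z)\}$ and quasiconvex in $y$.

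**(A2)** $G$ is arcwise connected over $Z$.

**(E)** The sets $G(z)$ are compact, $f$ is convex in $y$, and $f(z,v,x(z))=0$ for all $v\in G(z)$.

Condition (E) covers vector quasivariational inequalities with compact sets of operators.

**Definition 1.3.** The problem is *concave–convex* if $K$ is as in (A1), $V$ is a Banach space, $G$ is lsc on $Z$ with nonempty closed convex values, and $F$ satisfies the condition below. Here $t\in[0,1]$, $y_t=ty+(1-t)y'$, $v_t=tv+(1-t)v'$, and fixed arguments are omitted.

- For $\alpha_1$: $F$ is lsc, $F(y_t)\subseteq tF(y)+(1-t)F(y')-C$, and $tF(v)+(1-t)F(v')\subseteq F(v_t)-C$.
- For $\alpha_2$: $F$ is usc, $tF(y)+(1-t)F(y')\subseteq F(y_t)+C$, and $F(v_t)\subseteq tF(v)+(1-t)F(v')+C$.

For single-valued $F$, the inclusions express $C$-convexity in $y$ and $C$-concavity in $v$. In both cases $f$ is lsc and convex in $y$, so (A1) and (A2) hold.

## 2. A Helly Theorem with Parameters

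Connectivity is meant in the homotopical sense, and $(-1)$-connected means nonempty. We use one standard fact (Ref. 14, Section 4.1): an $r$-connected CW pair is homotopy equivalent, relative to its subcomplex, to a pair whose remaining cells have dimension greater than $r$. Consequently, if $A,A'$ are subcomplexes and $(A',A\cap A')$ is $r$-connected, then so is $(A\cup A',A)$.

**Definition 2.1.** A *labelled tree in $R^N$*, $N\ge 1$, is a finite tree $T$ with finitely many pairs $(I_a,P_a)$ such that:

- the $I_a$ are nonempty subcomplexes covering $T$;
- the $P_a\subseteq R^N$ are closed convex pointed cones, possibly $\{0\}$;
- $\bigcap_aP_a=\{0\}$.

For $t\in T$, put $P(t)=\bigcap\{P_a:t\in I_a\}$.

**Theorem 2.1.** Let $T_1,\dots,T_k$ be labelled trees in $R^N$, with $k\ge N$. Then
$$W=\{(t_1,\dots,t_k)\in T_1\times\dots\times T_k:\ P(t_1)\cap\dots\cap P(t_k)=\{0\}\}$$
is $(k-N-1)$-connected.

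**Proof.** Put $\Pi=T_1\times\dots\times T_k$. Since $\Pi$ is contractible, it suffices to show that $(\Pi,W)$ is $(k-N)$-connected. For a set $H$ of linear functionals, write $[H]=\{y:h(y)\ge0\ \forall h\in H\}$.

*Step 1: general position.* Give the labels of different trees different indices. The functionals that are positive on $P_a\setminus\{0\}$ form a nonempty open set, and each $y\notin P_a$ is negative for one of them. By compactness of the unit sphere, we can choose finite sets $H_a$ of such functionals, with $|H_a|\ge N$, so that
$$\bigcap_{a\in S}P_a=\{0\}\iff\bigcap_{a\in S}[H_a]=\{0\}$$
for every nonempty set $S$ of indices. These properties persist under small perturbations of the functionals. We may therefore assume that the $H_a$ are pairwise disjoint and that any $N$ members of their union are linearly independent.

For an open cell $c$ of $T_j$, let $H_j(c)$ be the union of the $H_a$ with $c\subseteq I_a$. Let $H_j=\bigcup_cH_j(c)$. Each $[H_j(c)]$ is pointed, $[H_j]=\{0\}$, and
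$$H_j(u)\supseteq H_j(b)\quad\text{whenever }u\text{ is an end of the edge }b.\tag{2}$$
For a cell $c=c_1\times\dots\times c_k$ of $\Pi$, put $Q(c)=[H_1(c_1)\cup\dots\cup H_k(c_k)]$. Then $W$ is the union of the cells with $Q(c)=\{0\}$. By (2), it is a subcomplex.

*Step 2: spreading one inequality.* Suppose that an edge $b$ of $T_1$, with ends $u$ and $w$, admits some $h\in H_1(u)\setminus H_1(b)$. Add $h$ to $H_1(b)$ and to $H_1(w)$. This move preserves (2), pointedness and the set $H_1$. It replaces $W$ by a subcomplex $W'\supseteq W$.

After finitely many moves, no move is available. Since $T_1$ is connected, we then have $H_1(c_1)=H_1$ for all $c_1$, and the subcomplex has become $\Pi$. So it suffices to prove that $(W',W)$ is $(k-N)$-connected for a single move. Below, $H_j(\cdot)$ and $Q$ refer to the situation before the move.

*Step 3: ordering the new cells.* A cell $c$ is *new*, that is, it lies in $W'\setminus W$, exactly when
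$$c_1\in\{b,w\},\qquad Q(c)\ne\{0\},\qquad h<0\ \text{ on }Q(c)\setminus\{0\}.$$
All these cones lie in the pointed cone $[H_1(b)]$. Choose a functional $g$ that is positive on $[H_1(b)]\setminus\{0\}$. We may require $h/g$ to take different values on different extreme rays of the cones of the new cells. Indeed, two such rays, spanned by $y$ and $y'$, exclude only the hyperplane $g\big(h(y)y'-h(y')y\big)=0$.

For a new cell $c$, the functional $h$ now has a unique maximizer $y(c)$ on the polytope $Q(c)\cap\{g=1\}$, and this maximizer is a vertex. If a face $c'$ of $c$ is new, then $Q(c')\subseteq Q(c)$, so $h(y(c'))\le h(y(c))$. Adding the new cells in increasing order of $h(y(c))$ therefore gives subcomplexes
$$W=W_0\subset W_1\subset\dots\subset W_m=W'.$$
Each difference $W_i\setminus W_{i-1}$ consists of the new cells with $y(c)=y$, for a single point $y$.

*Step 4: each layer is a product.* Fix $i$ and its point $y$. Let $J$ be the set of members of $H_1\cup\dots\cup H_k$ that vanish at $y$. Since $y$ spans an extreme ray of some $Q(c)$, general position gives $|J|=N-1$. Put $J_j=J\cap H_j$. Let $L_j$ be the union of the cells $c_j$ of $T_j$ such that
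$$y\in[H_j(c_j)]\quad\text{and}\quad J_j\subseteq H_j(c_j),$$
where for $j=1$ we also require $c_1\in\{b,w\}$. We claim that
$$W_i\setminus W_{i-1}=L_1\times\dots\times L_k.\tag{3}$$

If $c$ is new and $y(c)=y$, then $N-1$ of its constraints vanish at $y$. They must be the members of $J$, so $c$ lies in the product. Moreover, $Q(c)$ agrees with $[J]$ near $y$. Hence $y$ is the unique maximizer of $h$ on the convex set $[J]\cap\{g=1\}$.

Conversely, any cell $c$ of the product satisfies $y\in Q(c)\subseteq[J]$. Thus $h\le h(y)<0$ on $Q(c)\cap\{g=1\}$. So $c$ is new and $y(c)=y$, which proves (3).

Let $\partial_j=\bar L_j\setminus L_j$, a set of vertices. By (3), $W_i$ is the union of $W_{i-1}$ and $\prod_j\bar L_j$. The intersection of these two complexes is the subcomplex of the product pair $\prod_j(\bar L_j,\partial_j)$.

*Step 5: connectivity of the product pair.* At least $k-N+1$ indices $j$ have $J_j=\emptyset$. For each of them, every component of $\bar L_j$ meets $\partial_j$:

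- If $j\ge2$, then $L_j$ is open by (2), and $L_j\ne T_j$ because $[H_j]=\{0\}$. A component of $\bar L_j$ missing $\partial_j$ would be a nonempty proper open and closed subset of $T_j$.
- If $j=1$, then $L_1\neq\emptyset$ and (2) give $b\subseteq L_1$. So $\bar L_1=\bar b$ and $u\in\partial_1$.

For these indices, contract a spanning forest of $\bar L_j$ in which each tree contains exactly one vertex of $\partial_j$. This gives a homotopy equivalent pair with only $1$-cells outside $\partial_j$. The product pair is therefore homotopy equivalent to a pair whose relative cells have dimension at least $k-N+1$. So it is $(k-N)$-connected, and hence so are $(W_i,W_{i-1})$ and $(W',W)$. $\square$

**Remark 2.1.** The sweep in Step 3 follows Wegner (Ref. 15); compare also Ref. 16. The additional device here is Step 2, which needs no half-space containing all the cones.

Given finite families of compact convex sets in $R^{N-1}$, each with empty intersection, one may label the leaves of stars by the cones over these sets, and the whole stars by the cone over a large ball. The case $k=N$ is then the colorful Helly theorem, and larger $k$ give a homotopical counterpart of the results of Ref. 12. For general cones, $k=N$ is a statement of the same kind as the colorful Fenchel theorem of Ref. 8. The next proof needs the homotopical conclusion.

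By a *ray* we mean a set $\{ty:t>0\}$ with $y\ne0$.

**Theorem 2.2.** Let $\dim Z\le p$ and let $G$ be arcwise connected over $Z$. Let $D$ be a usc multifunction on the graph of $G$ whose values are compact convex, possibly empty, subsets of $R^N\setminus\{0\}$. Assume that for each $z$ no ray meets all the sets $D(z,v)$, $v\in G(z)$. Then there are continuous selections $v_1,\dots,v_{N+p}$ of $G$ such that for each $z$ no ray meets all the sets $D(z,v_j(z))$.

**Proof.** A compact convex set not containing $0$ generates a closed convex pointed cone. The empty set generates $\{0\}$.

Fix $z_0$. By compactness of the unit sphere, finitely many of the sets $D(z_0,v)$ generate cones with trivial intersection. Join the corresponding maps from Definition 1.2. This gives a finite star $T$ with center $o$ and a continuous $\pi:Z\times T\to V$ such that $\pi(z,t)\in G(z)$ and $\pi(z,o)=v_0(z)$, with the leaves going to the chosen points at $z=z_0$.

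For $t\in T$, let $P_t$ be the cone generated by the closed $\delta_t$-neighborhood of $D(z_0,\pi(z_0,t))$. Take $\delta_t>0$ so small that this neighborhood misses $0$ and the cones of the leaves still have trivial intersection. By upper semicontinuity, $D(z,\pi(z,t'))\subseteq P_t$ for $(z,t')$ in an open neighborhood $U_t\times O_t$ of $(z_0,t)$.

Subdivide $T$ so that each closed edge lies in some $O_t$, and label that edge by $P_t$. Also label each leaf by its own cone. Then $T$ is a labelled tree, and $z_0$ has a neighborhood $U$ such that
$$D(z,\pi(z,t))\subseteq P(t)\qquad(z\in U,\ t\in T).\tag{4}$$

Since $Z$ is paracompact and $\dim Z\le p$, these neighborhoods have a locally finite open refinement $\{U_\beta\}$ in which each point lies in at most $p+1$ sets (Ref. 17). Assign to each $\beta$ a labelled tree $T_\beta$ and a map $\pi_\beta$ satisfying (4) on $U_\beta$. Take a partition of unity $\{\varphi_\beta\}$ subordinate to the cover.

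Put $k=N+p$. For a simplex $\sigma$ of the nerve, glue the trees $T_\beta$, $\beta\in\sigma$, at their centers, keeping all labels. Call the result $T_\sigma$, and let $W_\sigma\subseteq T_\sigma^k$ be the set of Theorem 2.1. It is $(p-1)$-connected. If $\sigma'\subseteq\sigma$, then $W_{\sigma'}\subseteq W_\sigma$, since additional labels can only decrease $P(o)$.

The nerve has dimension at most $p$. Induction over its skeleta therefore gives continuous maps $\psi_\sigma:|\sigma|\to W_\sigma$ that agree on common faces. Let $\sigma(z)=\{\beta:\varphi_\beta(z)>0\}$ and define
$$(t_1(z),\dots,t_k(z))=\psi_{\sigma(z)}\big((\varphi_\beta(z))_\beta\big),\qquad v_j(z)=\pi(z,t_j(z)).$$
Here $\pi$ is pasted from the $\pi_\beta$, which agree at $o$. Only finitely many $\beta$ occur near any point, so the $v_j$ are continuous selections of $G$.

Finally, $z\in U_\beta$ for all $\beta\in\sigma(z)$. By (4), each $D(z,v_j(z))$ lies in the cone $P(t_j(z))$ of $T_{\sigma(z)}$. These $k$ cones have trivial intersection. $\square$

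The passage from connectivity to selections through a nerve is standard; compare Ref. 18.

## 3. Continuous Witnesses

**Theorem 3.1.** Let a family of weak solutions satisfy (A1) and (A2), with $\dim Z\le p$.

(i) For each $\varepsilon>0$ there is an $\varepsilon$-certificate of length $n+p+1$. If the family is strict, this also holds for $\varepsilon=0$.

(ii) If (E) holds, then for each $\varepsilon>0$ there is an $\varepsilon$-certificate of length $n+p$.

**Proof.** Put
$$D(z,v)=\{y\in K(z):f(z,v,y)\le-\varepsilon\}.$$
These sets are compact and convex. Selections $v_j$ form an $\varepsilon$-certificate exactly when $\bigcap_jD(z,v_j(z))=\emptyset$ for all $z$.

The multifunction $D$ is usc. Otherwise there would be an open set $O\supseteq D(z_0,v)$, a net $(z_\gamma,v_\gamma)\to(z_0,v)$ in the graph of $G$, and points $y_\gamma\in D(z_\gamma,v_\gamma)\setminus O$. By (A1), a subnet of $(y_\gamma)$ would converge to a point of $D(z_0,v)\setminus O$, which is absurd.

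(i) By (1), or by strictness, the sets $D(z,v)$, $v\in G(z)$, have no common point. Apply Theorem 2.2 to $\{1\}\times D(z,v)\subseteq R^{n+1}$.

(ii) Write $x=x(z)$. By (E), the sets $D(z,v)-x\subseteq R^n$ do not contain $0$. Suppose that a ray with unit direction $u$ meets all of them, say $x+t_vu\in D(z,v)$.

Since $G(z)$ is compact and $D$ is usc with compact values, $\bigcup_vD(z,v)$ is compact. It misses $x$, so $t_0=\inf_vt_v>0$. The point $y=x+t_0u$ belongs to $K(z)$, and convexity gives
$$f(z,v,y)\le-\varepsilon t_0/t_v<0\qquad\text{for every }v\in G(z).$$
This contradicts (1). Theorem 2.2 now applies with $N=n$. The resulting sets $D(z,v_j(z))-x(z)$ have no common point, since such a point would span a ray meeting them all. $\square$

**Remark 3.1.** The length is independent of $\varepsilon$, $Y$ and $V$. If $\Lambda\subseteq R^l$, the graph of the weak solution multifunction has dimension at most $n+l$. So, when (A1) and (A2) hold on this graph, $2n+l+1$ continuous functions of $(x,\lambda)$ certify all weak solutions at once, to within $\varepsilon$.

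A special case is an approximate form of Fenchel's theorem with parameters.

**Corollary 3.1.** Let $\dim Z\le p$. Let $G:Z\to2^{R^n}$ be compact-valued and arcwise connected over $Z$, with $0\in\operatorname{conv}G(z)$ for all $z$. For each $\varepsilon>0$, there are continuous selections $v_1,\dots,v_{n+p}$ of $G$ such that
$$\operatorname{dist}\big(0,\operatorname{conv}\{v_1(z),\dots,v_{n+p}(z)\}\big)<\varepsilon\qquad(z\in Z).$$

**Proof.** Apply Theorem 3.1(ii) with $K$ the unit ball, $x(z)=0$ and $f=\langle v,y\rangle$. The distance equals $-\min_{y\in K}\max_j\langle v_j(z),y\rangle$. $\square$

For concave–convex problems there is a second bound, which does not involve $n$ or $p$.

**Theorem 3.2.** Let the problem be concave–convex. Assume either that $\alpha=\alpha_1$ and $q<\infty$, or that $\alpha=\alpha_2$ and $q=1$. Then every family of weak solutions has an $\varepsilon$-certificate of length $q$ for each $\varepsilon>0$. For a strict family this also holds for $\varepsilon=0$.

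**Proof.** Write $C=\bigcap_{i\le q}\{\ell_i\ge0\}$ with $\ell_i(e)=1$, so that $\xi=\max_i\ell_i$. Put $f^i=\max\ell_i(F)$ for $\alpha_1$, and $f^1=\min\ell_1(F)$ for $\alpha_2$. Then $f=\max_if^i$, and each $f^i$ is lsc, concave in $v$ and convex in $y$.

We choose $v_1,\dots,v_q$ successively. Given $v_1,\dots,v_{i-1}$, let $K_i(z)$ be the set of $y\in K(z)$ such that
$$f^j(z,v_j(z),y)\le-\varepsilon\quad(j<i),\qquad f^j(z,v,y)\le-\varepsilon\quad(j>i,\ v\in G(z)).$$
Every point of the graph of $G$ lies on a continuous selection. Thus $K_i$ is cut out of $K$ by inequalities that are lsc in $(z,y)$. As in Theorem 3.1, it is usc with compact convex values. We maintain the property
$$\forall z,\ \forall y\in K_i(z),\ \exists v\in G(z),\qquad f^i(z,v,y)>-\varepsilon.\tag{5}$$
For $i=1$, it follows from (1) or from strictness.

Assume (5) and fix $z_0$. The Kneser–Fan minimax theorem (Ref. 19) applies to a function that is concave on a convex set in one variable, and convex and lsc on a compact convex set in the other. It gives $v\in G(z_0)$ with $f^i(z_0,v,\cdot)>-\varepsilon$ on $K_i(z_0)$. If $K_i(z_0)$ is empty, any $v$ will do.

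By semicontinuity and compactness, a continuous selection through $v$ has the same property for $z$ near $z_0$. By concavity in $v$, a partition of unity combines these selections into a continuous selection $v_i$ with
$$f^i(z,v_i(z),y)>-\varepsilon\qquad(z\in Z,\ y\in K_i(z)).\tag{6}$$

If $i<q$, a point $y\in K_{i+1}(z)$ violating (5) for $i+1$ would belong to $K_i(z)$ and violate (6). So the induction continues. For $i=q$, (6) says that $v_1,\dots,v_q$ form a certificate. $\square$

**Remark 3.2.** For $q=1$, Theorem 3.2 is the usual minimax passage from weak to middle solutions, combined with a selection argument. Theorem 4.1 shows that this passage fails, even approximately, for every other cone.

## 4. Sharpness of the Bounds

Put $q_{\alpha_1}=q$. Put $q_{\alpha_2}=1$ if $q=1$, and $q_{\alpha_2}=\infty$ otherwise.

**Lemma 4.1.** Let $\dim Z\ge s\geq 0$. There are continuous functions $\varphi_0,\dots,\varphi_s:Z\to[0,1]$ with $\max_l\varphi_l=1$ such that every open cover $O_0,\dots,O_s$ of $Z$ with $O_l\subseteq\{\varphi_l>0\}$ has a common point.

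**Proof.** For $s=0$, take $\varphi_0=1$. Let $s\ge1$. A normal space has dimension at most $s-1$ if and only if each open cover by $s+1$ sets has an open shrinking with empty intersection (Ref. 17, Section 1.6). Take a cover with no such shrinking, and divide a subordinate partition of unity by its pointwise maximum. $\square$

For a compact set $B\subseteq Y$, write $\mu(B)=\min\xi(B)$. This function is sublinear with respect to Minkowski operations.

**Lemma 4.2.** For each positive integer $r\le q_\alpha$, there are compact convex sets $B_1,\dots,B_r\subseteq Y$, singletons if $\alpha=\alpha_1$, such that
$$\mu(B_i)=0,\qquad\mu\big(\tfrac12(B_i+B_j)\big)\le-4\quad(i\ne j).$$

**Proof.** For $r=1$, take $B_1=\{0\}$. Otherwise it suffices to make the second expression negative and then rescale.

Let $\alpha=\alpha_1$. The set $-C$ is the intersection of its tangent half-spaces (Ref. 20, Theorem 18.8). So it has boundary points $a_1,\dots,a_r$ at which the supporting hyperplanes are unique and pairwise different. A supporting hyperplane at $(a_i+a_j)/2$ would support $-C$ at both $a_i$ and $a_j$. Hence this midpoint is interior for $i\ne j$, and we take $B_i=\{a_i\}$.

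Let $\alpha=\alpha_2$ and $q\ge2$. There are distinct, hence linearly independent, functionals $\ell,\ell'$ that are nonnegative on $C$ and equal $1$ at $e$. Choose $w$ with $\ell(w)=0$ and $\ell'(w)=1$. For distinct $t_1,\dots,t_r\in[0,1]$, let $B_i$ be the segment with ends $\pm(w-t_ie)$.

The functional $(1-t_i)\ell+t_i\ell'$ is at most $\xi$ and vanishes on $B_i$. Since $0\in B_i$, we get $\mu(B_i)=0$. Moreover, $\frac12(B_i+B_j)$ contains $-\frac12|t_i-t_j|e$. $\square$

The first case uses the idea of sets hidden behind a convex set from Ref. 21.

**Theorem 4.1.** Let $C$, $\alpha$, $n\ge1$ and $Z$ with $\dim Z\ge p$ be given. There are problems with $\Lambda=Z$, constant $K$ and $G$, and a constant weak solution, for which the following hold whenever $0\le\varepsilon<1/(n+2)$.

(i) For one concave–convex problem, the solution is strict and every $\varepsilon$-certificate has length at least $\min\{q_\alpha,n+p+1\}$.

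(ii) For one concave–convex problem satisfying (E), every $\varepsilon$-certificate has length at least $\min\{q_\alpha,n+p\}$.

(iii) For one problem satisfying (A1) and (A2), the length is at least $n+p+1$. For one that also satisfies (E), it is at least $n+p$.

Together with Theorems 3.1 and 3.2, this proves every entry of the table in Section 1.

**Proof.** Let $r$ be the number in (i) or (ii). Write $r=m+s+1$ with $0\le s\le p$, where $0\le m\le n$ in case (i) and $0\le m\le n-1$ in case (ii). Take $\varphi_0,\dots,\varphi_s$ from Lemma 4.1.

For $y=(y_0,\dots,y_m)\in R^{m+1}_+$, put $|y|=\sum_ay_a$. Let $\Sigma=\{y\in R^{m+1}_+:|y|=1\}$ and $\kappa=1/(m+2)$, so that $\varepsilon<\kappa$. Let $I$ be the set of the $r$ indices $1,\dots,m,(0,0),\dots,(0,s)$, and define
$$\theta_a(z,y)=y_a-\kappa|y|\quad(1\le a\le m),\qquad\theta_{(0,l)}(z,y)=\varphi_l(z)y_0-\kappa|y|\quad(0\le l\le s).$$
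Let $G$ be the simplex of probability vectors $v=(v^i)_{i\in I}$. With sets $B_i$, $i\in I$, from Lemma 4.2, put
$$F(z,v,y)=|y|\sum_iv^iB_i+\Big(\sum_iv^i\theta_i(z,y)\Big)e.$$
In case (i), take $K=\Sigma$, placed affinely in $R^n$, and any $x\in K$. In case (ii), take $K=\operatorname{conv}(\Sigma\cup\{0\})\subseteq R^{m+1}\subseteq R^n$ and $x=0$.

The multifunction $F$ is continuous. It is Minkowski-affine in $v$ and in $y$, so the problem is concave–convex. In case (ii), (E) holds.

If $v$ is the $i$-th vertex of $G$, then $f=\theta_i$. Every $y\in\Sigma$ has a coordinate at least $1/(m+1)>\kappa$, and some $\varphi_l(z)$ equals $1$. Hence some $\theta_i(z,y)$ is positive. So $x$ is a strict weak solution in case (i) and, by homogeneity, a weak solution in case (ii).

Now let $y\in\Sigma$, let $v\in G$, and let $v^i$ be a largest coordinate of $v$. By convexity of the sets,
$$\sum_jv^jB_j=\sum_{j,j'}v^jv^{j'}\,\tfrac12(B_j+B_{j'}).$$
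Therefore
$$\mu\Big(\sum_jv^jB_j\Big)\le-4\Big(1-\sum_j(v^j)^2\Big)\le-4(1-v^i).$$
Since $-\kappa\le\theta_j\le1-\kappa$ on $\Sigma$, it follows that $f(z,v,y)\le\theta_i(z,y)-2(1-v^i)$. In particular,
$$f(z,v,y)>-\varepsilon\quad\Longrightarrow\quad v^i>\tfrac12\ \text{ and }\ \theta_i(z,y)>-\kappa.\tag{7}$$

Let $v_1,\dots,v_k$ be an $\varepsilon$-certificate. Call $i\in I$ *present at $z$* if $v_j^i(z)>1/2$ for some $j$. This is an open condition on $z$, and at most $k$ indices are present at any point.

Apply (7) at the vertices of $\Sigma$. The vertex with $y_a=1$, for $a\ge1$, shows that $a$ is present everywhere. The vertex with $y_0=1$ shows that the open sets
$$O_l=\{z:\varphi_l(z)>0\text{ and }(0,l)\text{ is present at }z\}$$
cover $Z$. By Lemma 4.1 they have a common point. All $r$ indices are present there, so $k\ge r$. This proves (i) and (ii).

For (iii), carry out these constructions with $\alpha_1$ and an orthant having $n+p+1$ facets. Let $\tilde f$ be the resulting scalar function. For the given cone $C$, use $F=\{\tilde fe\}$, whose scalarization is again $\tilde f$. $\square$

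The following examples concern the assumptions of Theorem 3.1. In all three, $Y=R$, $C=R_+$, $e=1$ and $F=\{f\}$.

**Example 4.1** (the Helly number alone gives only a product). Let $\dim Z=p$ and take $\varphi_0,\dots,\varphi_p$ from Lemma 4.1. Let $K=\{1,\dots,h\}^{p+1}$, with points $y=(y_0,\dots,y_p)$. Let $G$ be the simplex of probability vectors indexed by $\{0,\dots,p\}\times\{1,\dots,h\}$, and put
$$f(z,v,y)=\max_l\ \varphi_l(z)\big(2v^{(l,y_l)}-1\big)_+-\tfrac12 .$$
Every point of $K$ is a strict weak solution.

For $0\le\varepsilon<1/2$, each set $\{y:f(z,v,y)\le-\varepsilon\}$ is either $K$ or of the form $\{y:y_l\ne i\}$. A family of such sets has empty intersection only if it contains all $h$ sets belonging to one $l$. So the Helly number is at most $h$.

Given a certificate, let $O_l$ consist of the points where $\varphi_l>0$ and all of $(l,1),\dots,(l,h)$ are present. These open sets cover $Z$, so they have a common point. The length is therefore at least $h(p+1)$. Thus the additive bound of Theorem 3.1 is not a formal consequence of Helly's theorem.

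**Example 4.2** (connectedness is needed). Let $Z=[0,1]$, $K=\{0\}$, $G=\{0,1/r,\dots,1\}$ and $f=2/(3r)-|z-v|$. The family $x(z)=0$ is strict, and all continuous selections are constant. For $\varepsilon<1/(3r)$, a certificate must use all $r+1$ points of $G$.

**Example 4.3** (tolerance or strictness is needed). Let $Z=[0,1]$, $K=\{0\}$ and $G=[-1,1]$. Put $f=-z|v-\sin(1/z)|$ for $z>0$ and $f=0$ for $z=0$. The problem is concave–convex, and $0$ is a middle solution for every $z$.

Suppose that finitely many continuous selections satisfy $\max_jf(z,v_j(z),0)\ge0$ on $Z$. Then $\sin(1/z)\in\{v_j(z)\}_j$ for all $z>0$. Letting $z\to0$ gives $[-1,1]\subseteq\{v_j(0)\}_j$, which is impossible.
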